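\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rd}{\,\mathrm{d}}

\title{A Short Convergence Proof for\\ Random Coordinate Langevin Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random Coordinate Langevin Monte Carlo (RC-LMC) samples from a density $p\propto e^{-f}$ using one partial derivative of $f$ per iteration. For strongly convex $f$ and stepsize $h$, Ding, Li, Lu and Wright proved that its Wasserstein bias is $O(h^{1/2})$ if the gradient of $f$ is Lipschitz, and $O(h)$ if the Hessian is Lipschitz too. We derive both bounds from a single inequality on the real line, which is proved by one integration by parts and the arithmetic--geometric mean inequality. No stochastic calculus is involved. The argument also gives more: the $O(h)$ bound holds without a Lipschitz Hessian, for larger stepsizes, and with better constants.
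\end{abstract}

\section{Introduction}

Many computations in Bayesian statistics and machine learning require samples from a density $p(x)\propto e^{-f(x)}$ on $\R^d$ with $d$ large. A standard tool is Langevin Monte Carlo (LMC), which alternates a gradient step with the addition of Gaussian noise:
\[
x^{m+1}=x^m-h\nabla f(x^m)+\sqrt{2h}\,\xi^m_d,\qquad \xi^m_d\sim\mathcal N(0,I_d).
\]
For strongly convex $f$, non-asymptotic Wasserstein bounds were obtained by \citet{DM19}, \citet{DK19} and \citet{DMM19}, among others.

A gradient can cost as much as $d$ partial derivatives. In analogy with random coordinate descent \citep{Nes12}, \citet{DLLW} therefore introduced RC-LMC, which moves one random coordinate at a time. Their main result is a Wasserstein error bound in two cases, recalled in Theorem~\ref{thm:old} below. Their proof couples the algorithm with a stationary diffusion that also moves one coordinate at a time. It estimates the local discretization error and absorbs the resulting cross term by Young's inequality, with a different weight for each coordinate. The second case needs a second proof, in which It\^o's formula splits the local error into a martingale part and a remainder involving third derivatives.

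\citet{MY24} extended the coupling approach to random subspaces. For LMC itself, \citet{DK26} recently gave a short coupling proof of an $O(h^{1/2})$ bound in terms of coordinate Lipschitz constants. \citet{PW26} discovered that the bias of LMC is $O(h)$ with no assumption on third derivatives. They use a coupling with the diffusion, a Poisson equation solved by spectral calculus, and a smoothing argument. These last two works do not concern coordinate updates.

In this paper we analyze RC-LMC with no auxiliary diffusion and no local error expansion. Conditioning reduces one iteration to a problem on the real line, where the Wasserstein distance is an explicit integral that can be differentiated. The conclusions are as follows.
\begin{enumerate}
\item (Theorem~\ref{thm:main}) If $f$ is strongly convex with Lipschitz gradient, the bias of RC-LMC is $O(h)$.
\item (Sections~\ref{sec:case1} and~\ref{sec:case2}) Each of the two bounds of \citet{DLLW} follows from this one in a line.
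\item (Corollary~\ref{cor:cost}) The cost $\widetilde O(d^{3/2}/\epsilon)$ for accuracy $\epsilon$, which they obtained for a Lipschitz Hessian, holds without that assumption. Here $\widetilde O$ hides logarithms, and the convexity and Lipschitz constants are held fixed.
\end{enumerate}

Three of our ingredients have known sources. (a) Viewing an LMC iteration as a gradient step followed by heat flow is the starting point of \citet{Wib18} and \citet{DMM19}. (b) Differentiating the Wasserstein distance through the evolution equation of quantile functions is an established technique. The closest use of it is by \citet{AJK14}, who compare a scalar diffusion with its Euler scheme. The dissipative term that it produces is also exploited by \citet{BGG12}. (c) Rearranging one coordinate by conditional distribution functions goes back to \citet{Ros52}. What we believe to be new is the comparison curve in Lemma~\ref{lem:line}, the inequality it yields, and the application to RC-LMC.

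Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:assum} fixes the assumptions and states the earlier bounds. Our results are in Section~\ref{sec:results}, and the Appendix contains the full proof of the theorem.

\section{Random Coordinate Langevin Monte Carlo}\label{sec:alg}

Fix $h>0$ and a probability vector $\Phi=(\phi_1,\dots,\phi_d)$ with positive entries. Coordinate $i$ is given the stepsize
\[
h_i=h/\phi_i .
\]
The algorithm starts from $x^0\sim q_0$. At iteration $m$ it draws an index $r^m\sim\Phi$ and a scalar $\xi^m\sim\mathcal N(0,1)$, independently of each other and of the past, and sets
\begin{equation}\label{eq:alg}
x^{m+1}=x^m+\bigl(-h_i\,\partial_i f(x^m)+\sqrt{2h_i}\,\xi^m\bigr)e_i,\qquad i=r^m,
\end{equation}
where $e_i$ is the $i$-th basis vector. We write $q_m$ for the law of $x^m$.

\section{Notations, assumptions and earlier results}\label{sec:assum}

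The Wasserstein distance is defined by $W^2(\nu,\nu')=\inf\EE|X-X'|^2$, the infimum being over all couplings of $X\sim\nu$ and $X'\sim\nu'$. We put $W_m=W(q_m,p)$. For random variables, $W(X,X')$ means the distance between their laws. The only fact we need from optimal transport is that two laws on $\R$ with finite second moments and distribution functions $F,G$ satisfy
\begin{equation}\label{eq:quantile}
W^2(\nu,\nu')=\int_0^1\bigl(F^{-1}(u)-G^{-1}(u)\bigr)^2\rd u ;
\end{equation}
see \citet[Theorem~2.18]{Vil03}.

\begin{assum}\label{as:grad}
The potential $f$ is twice differentiable, and $\mu I_d\preceq\nabla^2f\preceq LI_d$ with $\mu>0$. That is, $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient.
\end{assum}

Let $L_i$ be the least constant such that $|\partial_if(x+te_i)-\partial_if(x)|\le L_i|t|$ for all $x$ and $t$. (Larger constants only weaken the error bounds below.) Then
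\[
\mu\le\partial_{ii}f\le L_i\le L .
\]
The condition numbers are $\kappa=L/\mu$ and $\kappa_i=L_i/\mu$. The next assumption serves only to state the earlier result.

\begin{assum}\label{as:hess}
The potential $f$ has third derivatives and a Lipschitz Hessian. The constants $H_i$ satisfy $|\partial_{ii}f(x+te_i)-\partial_{ii}f(x)|\le H_i|t|$ for all $x$ and $t$.
\end{assum}

Here is the theorem that we reprove.

\begin{theorem}[{\citealp[Theorems~4.2 and~4.3]{DLLW}}]\label{thm:old}
Let $h\le\mu\min_i\phi_i/(8L^2)$.
\begin{itemize}
\item Case 1. Under Assumption~\ref{as:grad},
\begin{equation}\label{eq:old1}
W_m\le e^{-\mu hm/4}\,W_0+\frac{5h^{1/2}}{\mu}\sqrt{\sum_{i=1}^d\frac{L_i^2}{\phi_i}}\,.
\end{equation}
\item Case 2. Under Assumptions~\ref{as:grad} and~\ref{as:hess},
\begin{equation}\label{eq:old2}
W_m\le e^{-\mu hm/4}\,W_0+\frac{3h}{\mu}\sqrt{\sum_{i=1}^d\frac{L_i^3+H_i^2}{\phi_i^2}}\,.
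\end{equation}
\end{itemize}
\end{theorem}

That paper also proves the ergodicity of its auxiliary diffusion. Since the diffusion does not appear here, we neither use nor reprove that statement.

\section{Main results}\label{sec:results}

We state one estimate in Section~\ref{sec:conv}, deduce the two cases of Theorem~\ref{thm:old} in Sections~\ref{sec:case1} and~\ref{sec:case2}, and check its sharpness in Section~\ref{sec:tight}.

\subsection{Convergence of RC-LMC}\label{sec:conv}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:grad} hold and let $h\le\min_i\phi_i/L$. Then for every $m\ge0$,
\begin{equation}\label{eq:main}
W_m\le e^{-\mu hm/2}\,W_0+\frac{h}{\sqrt\mu}\sqrt{\sum_{i=1}^d\frac{L_i^2}{\phi_i^2}}\,.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app}. The idea is to apply the same coordinate gradient step to the iterate and to an exact sample from $p$. On average this brings them closer. The iterate then receives its Gaussian noise, while the exact sample simply \emph{retraces its gradient step}, so that its law returns to $p$. At the level of laws, this retracing is a heat flow with diffusion coefficient $1-O(h_iL_i)$, whereas the noise is a heat flow with coefficient $1$. Only the square of the mismatch can increase $W^2$. Over a time $h_i$, the loss is therefore $O(h_i^3L_i^2)$, and there is no cross term to absorb.

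Optimizing over $\Phi$ gives the cost of the method.

\begin{cor}\label{cor:cost}
Let Assumption~\ref{as:grad} hold and put $K=\sum_i\kappa_i^{2/3}$. The sum in \eqref{eq:main} is smallest for $\phi_i=\kappa_i^{2/3}/K$. With this choice and $h=\min\{1/(LK),\ \epsilon/(2\sqrt\mu K^{3/2})\}$, we have $W_M\le\epsilon$ whenever
\[
M\ge\max\Bigl\{2\kappa K,\ \frac{4K^{3/2}}{\sqrt\mu\,\epsilon}\Bigr\}\log\frac{2W_0}{\epsilon}\,.
\]
\end{cor}

For small $\epsilon$, the bound of \citet[Corollary~1.1]{PW26} for LMC amounts to $\widetilde O(d^{3/2}\kappa/(\sqrt\mu\,\epsilon))$ partial derivatives, if a gradient counts as $d$ of them. Corollary~\ref{cor:cost} replaces $d^{3/2}\kappa$ by $K^{3/2}\le d^{3/2}\max_i\kappa_i$. This is a gain when the $L_i$ are much smaller than $L$.

\subsection{Case 1: Lipschitz gradient}\label{sec:case1}

Since $\mu/(8L^2)\le1/L$, every stepsize allowed in Theorem~\ref{thm:old} is allowed in Theorem~\ref{thm:main}. The first term of \eqref{eq:main} is at most $e^{-\mu hm/4}W_0$, so in both cases it remains to compare the second terms. From $\mu h/\phi_i\le1$ we get
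\[
\frac{h^2}{\mu}\sum_{i=1}^d\frac{L_i^2}{\phi_i^2}\le\frac{h}{\mu^2}\sum_{i=1}^d\frac{L_i^2}{\phi_i}\,.
\]
This proves \eqref{eq:old1}, with $1$ in place of $5$.

\subsection{Case 2: Lipschitz Hessian}\label{sec:case2}

From $\mu\le L_i$ we get
\[
\frac{h^2}{\mu}\sum_{i=1}^d\frac{L_i^2}{\phi_i^2}\le\frac{h^2}{\mu^2}\sum_{i=1}^d\frac{L_i^3}{\phi_i^2}\,.
\]
This proves \eqref{eq:old2}, with $1$ in place of $3$ and without the terms $H_i^2$.

\subsection{Tightness of the bound}\label{sec:tight}

The Gaussian example of \citet[Proposition~4.1]{DLLW} shows that the dependence of \eqref{eq:main} on $h$ and $d$ is correct. Take $f(x)=|x|^2/2$, $\phi_i=1/d$, $h\le1/d$ and $W_0<\infty$. By \eqref{eq:alg},
\[
\EE|x^{m+1}|^2=(1-2h+dh^2)\,\EE|x^m|^2+2dh,
\]
so $\EE|x^m|^2\to d/(1-dh/2)$. Since $W_m\ge(\EE|x^m|^2)^{1/2}-\sqrt d$, we find $\liminf_m W_m\ge d^{3/2}h/4$. Theorem~\ref{thm:main} gives $\limsup_m W_m\le d^{3/2}h$.

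\begin{thebibliography}{99}

\bibitem[Alfonsi et~al.(2014)]{AJK14}
Alfonsi, A., Jourdain, B., and Kohatsu-Higa, A. (2014). Pathwise optimal transport bounds between a one-dimensional diffusion and its Euler scheme. \emph{Ann. Appl. Probab.}, 24(3):1049--1080.

\bibitem[Bolley et~al.(2012)]{BGG12}
Bolley, F., Gentil, I., and Guillin, A. (2012). Convergence to equilibrium in Wasserstein distance for Fokker--Planck equations. \emph{J. Funct. Anal.}, 263(8):2430--2457.

\bibitem[Dalalyan and Karagulyan(2019)]{DK19}
Dalalyan, A.~S. and Karagulyan, A. (2019). User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient. \emph{Stochastic Process. Appl.}, 129(12):5278--5311.

\bibitem[Dalalyan and Karagulyan(2026)]{DK26}
Dalalyan, A.~S. and Karagulyan, A. (2026). Improved guarantees for Langevin Monte Carlo with average smoothness. arXiv:2605.31413.

\bibitem[Ding et~al.(2021)]{DLLW}
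Ding, Z., Li, Q., Lu, J., and Wright, S.~J. (2021). Random coordinate Langevin Monte Carlo. In \emph{Conference on Learning Theory}, PMLR 134:1683--1710. Statement numbers refer to arXiv:2010.01405 (2020).

\bibitem[Durmus et~al.(2019)]{DMM19}
Durmus, A., Majewski, S., and Miasojedow, B. (2019). Analysis of Langevin Monte Carlo via convex optimization. \emph{J. Mach. Learn. Res.}, 20(73):1--46.

\bibitem[Durmus and Moulines(2019)]{DM19}
Durmus, A. and Moulines, \'E. (2019). High-dimensional Bayesian inference via the unadjusted Langevin algorithm. \emph{Bernoulli}, 25(4A):2854--2882.

\bibitem[Maunu and Yao(2024)]{MY24}
Maunu, T. and Yao, J. (2024). Subspace Langevin Monte Carlo. arXiv:2412.13928.

\bibitem[Nesterov(2012)]{Nes12}
Nesterov, Y. (2012). Efficiency of coordinate descent methods on huge-scale optimization problems. \emph{SIAM J. Optim.}, 22(2):341--362.

\bibitem[Pedrotti and Whalley(2026)]{PW26}
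Pedrotti, F. and Whalley, P.~A. (2026). Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430.

\bibitem[Rosenblatt(1952)]{Ros52}
Rosenblatt, M. (1952). Remarks on a multivariate transformation. \emph{Ann. Math. Statist.}, 23(3):470--472.

\bibitem[Villani(2003)]{Vil03}
Villani, C. (2003). \emph{Topics in Optimal Transportation}. American Mathematical Society.

\bibitem[Wibisono(2018)]{Wib18}
Wibisono, A. (2018). Sampling as optimization in the space of measures: The Langevin dynamics as a composite optimization problem. In \emph{Conference on Learning Theory}, PMLR 75.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app}

The theorem comes from a bound on a single iteration.

\begin{proposition}\label{prop:step}
Under the hypotheses of Theorem~\ref{thm:main}, if $W_m<\infty$ then
\begin{equation}\label{eq:step}
W_{m+1}^2\le(1-\mu h)\,W_m^2+\frac{2h^3}{3}\sum_{i=1}^d\frac{L_i^2}{\phi_i^2}\,.
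\end{equation}
\end{proposition}

We prove it in Appendix~\ref{app:step}, after drawing its consequences.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $W_0<\infty$. Since $0<\mu h\le1$, iterating \eqref{eq:step} gives
\[
W_m^2\le e^{-\mu hm}\,W_0^2+\frac{2h^2}{3\mu}\sum_{i=1}^d\frac{L_i^2}{\phi_i^2}\,.
\]
Taking square roots gives \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
H\"older's inequality and $\sum_i\phi_i=1$ give $\sum_iL_i^2/\phi_i^2\ge(\sum_iL_i^{2/3})^3=\mu^2K^3$, with equality for the stated $\Phi$. For this $\Phi$ we have $\phi_i\ge1/K$, so the stated $h$ is admissible. The choices of $h$ and $M$ make each term of \eqref{eq:main} at most $\epsilon/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:step}}\label{app:step}

We begin with the inequality on the real line.

\begin{lemma}\label{lem:line}
Let $\pi\propto e^{-V}$ be a probability density on $\R$ with $0<\mu\le V''\le\ell$, and let $0<t\le1/\ell$. Let $(Y,Z)$ be any pair of real random variables with $Y\sim\pi$ and $\EE Z^2<\infty$, and let $\xi\sim\mathcal N(0,1)$ be independent of $Z$. Then
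\begin{equation}\label{eq:line}
W^2\bigl(Z+\sqrt{2t}\,\xi,\ Y\bigr)\le\EE\bigl|Z-\bigl(Y-tV'(Y)\bigr)\bigr|^2+\tfrac23\,\ell^2t^3 .
\end{equation}
\end{lemma}

\begin{proof}
For $0\le s\le t$, put
\[
D(s)=W^2\bigl(Z+\sqrt{2s}\,\xi,\ \ Y-(t-s)V'(Y)\bigr).
\]
Both variables are continuous in $s$ in mean square, so $D$ is continuous. The left side of \eqref{eq:line} is $D(t)$, and the expectation on the right is at least $D(0)$. It therefore suffices to show that $D(t)-D(0)\le\frac23\ell^2t^3$.

For $s>0$, the first variable has a positive density $\rho_s$ and a distribution function $F_s$. They are smooth in $(s,x)$ and satisfy the heat equation $\partial_sF_s=\partial_x\rho_s$. Let $Q$ be the quantile function of $\pi$. The map $y\mapsto y-(t-s)V'(y)$ is nondecreasing because $t\ell\le1$, so the two variables have quantile functions
\[
P_s=F_s^{-1},\qquad Q_s=Q-(t-s)V'(Q).
\]
By \eqref{eq:quantile}, $D(s)=\int_0^1(P_s-Q_s)^2\rd u$. For fixed $s$, define three functions of $u\in(0,1)$:
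\[
a=\rho_s(P_s)>0,\qquad b=\pi(Q)>0,\qquad c=1-(t-s)V''(Q)\in[0,1].
\]
The inverse function rule and the chain rule give
\[
\partial_uP_s=\frac1a,\qquad \partial_uQ_s=\frac cb,\qquad
\partial_sP_s=-\frac{\partial_x\rho_s}{\rho_s}(P_s)=-\partial_ua,\qquad
\partial_sQ_s=V'(Q)=-\partial_ub,
\]
where the third identity comes from differentiating $F_s(P_s(u))=u$ in $s$. Now differentiate $D$, integrate by parts, and use $b/a+ca/b\ge2\sqrt c$:
\begin{equation}\label{eq:key}
\begin{aligned}
\tfrac12D'(s)&=-\int_0^1(P_s-Q_s)\,\partial_u(a-b)\rd u
=\int_0^1\Bigl(\frac1a-\frac cb\Bigr)(a-b)\rd u\\
&=\int_0^1\Bigl(1+c-\frac ba-\frac{ca}{b}\Bigr)\rd u
\le\int_0^1\bigl(1-\sqrt c\,\bigr)^2\rd u\le\ell^2(t-s)^2 .
\end{aligned}
\end{equation}
The last step uses $0\le1-\sqrt c\le1-c\le\ell(t-s)$. Integrating over $s\in(0,t)$ gives the claim.

It remains to justify the first line of \eqref{eq:key}. Write $\|\cdot\|$ for the norm of $L^2(0,1)$. Differentiating the Gaussian kernel gives $(\partial_x\rho_s/\rho_s)(x)=-\EE[\xi\mid Z+\sqrt{2s}\,\xi=x]/\sqrt{2s}$. Hence
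\[
\|\partial_ua\|^2\le\frac1{2s},\qquad \|\partial_ub\|^2=\EE V'(Y)^2<\infty,\qquad \|P_s-Q_s\|^2\le\max_{[0,t]}D<\infty .
\]
By Cauchy--Schwarz, $\partial_s(P_s-Q_s)^2$ is integrable on $(0,t)\times(0,1)$. By Fubini, $D$ is then absolutely continuous, and the first equality holds for almost every $s$.

For the boundary terms, note that $a,b\to0$ as $u\to0$, because $\rho_s$ and $\pi$ vanish at infinity. Thus $|a-b|\le\sqrt u\,\|\partial_u(a-b)\|$. Also $\liminf_{u\to0}\sqrt u\,|P_s-Q_s|=0$, since $(P_s-Q_s)^2$ is integrable and $1/u$ is not. So $(P_s-Q_s)(a-b)\to0$ along some sequence $u_n\downarrow0$, and likewise along some $v_n\uparrow1$. Integrate by parts on $[u_n,v_n]$, where both factors are Lipschitz, and let $n\to\infty$. The resulting integrand is bounded above by $1$, so monotone convergence gives the second equality.
\end{proof}

The proposition follows by applying the lemma along lines parallel to the chosen axis.

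\begin{proof}[Proof of Proposition~\ref{prop:step}]
Let $(x,y)$ be any coupling of $q_m$ and $p$. Both vectors are square integrable, as $W_m<\infty$. Let $\xi\sim\mathcal N(0,1)$ be independent of $(x,y)$, and put
\[
\Delta=x-y,\qquad g=\nabla f(x)-\nabla f(y).
\]
Fix $i$, and let $x^{(i)}$ be the result of updating coordinate $i$ of $x$. That coordinate becomes $Z+\sqrt{2h_i}\,\xi$, where $Z=x_i-h_i\partial_if(x)$.

Condition on $y_{-i}=(y_j)_{j\ne i}$. Then $Y=y_i$ has density proportional to $e^{-V}$, where $V$ is $f$ as a function of its $i$-th argument, the others being fixed at $y_{-i}$. In particular $\mu\le V''\le L_i$ and $V'(Y)=\partial_if(y)$. For almost every $y_{-i}$, the variable $Z$ is conditionally square integrable, and $\xi$ is still standard normal and independent of $Z$. Since $h_i\le1/L\le1/L_i$, Lemma~\ref{lem:line} applies conditionally with $t=h_i$ and $\ell=L_i$. Here
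\[
Z-\bigl(Y-tV'(Y)\bigr)=\Delta_i-h_ig_i .
\]

Let $F$ and $G$ be the conditional distribution functions of $x^{(i)}_i$ and $y_i$. Both are continuous and strictly increasing. Define $y^{(i)}$ by replacing coordinate $i$ of $y$ with $G^{-1}(F(x^{(i)}_i))$. Given $y_{-i}$, the variable $F(x^{(i)}_i)$ is uniform on $(0,1)$. Therefore $y^{(i)}\sim p$, and by \eqref{eq:quantile} the pair $(x^{(i)}_i,y^{(i)}_i)$ attains the conditional Wasserstein distance that the lemma bounds. The other coordinates of $x$ and $y$ have not moved, so
\[
\EE|x^{(i)}-y^{(i)}|^2\le\EE\Bigl[\,\sum_{j\ne i}\Delta_j^2+(\Delta_i-h_ig_i)^2\Bigr]+\tfrac23L_i^2h_i^3 .
\]

With an independent index $r\sim\Phi$, the pair $(x^{(r)},y^{(r)})$ couples $q_{m+1}$ and $p$. Using $\phi_ih_i=h$, we obtain
\[
W_{m+1}^2\le\EE\Bigl[|\Delta|^2-2h\langle\Delta,g\rangle+h\sum_{i=1}^dh_ig_i^2\Bigr]+\frac{2h^3}{3}\sum_{i=1}^d\frac{L_i^2}{\phi_i^2}\,.
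\]
Finally, $g=A\Delta$ for the symmetric matrix $A=\int_0^1\nabla^2f(y+\theta\Delta)\rd\theta$, and $\mu I_d\preceq A\preceq LI_d$. Hence
\[
\sum_{i=1}^dh_ig_i^2\le\frac{|g|^2}{L}\le\langle\Delta,g\rangle
\qquad\text{and}\qquad
\langle\Delta,g\rangle\ge\mu|\Delta|^2 .
\]
The bracket is thus at most $(1-\mu h)|\Delta|^2$. Taking the infimum over couplings $(x,y)$ proves \eqref{eq:step}.
\end{proof}

\end{document}
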